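# Half-Rate Alignment under Random Time-Varying Network Coding: Link Delays Matter for Four Sessions but Not for Three

Claude

*Autonomous unpublished manuscript*

*Abstract*—Consider $K$ unicast sessions over an acyclic network with integer link delays. Every terminal handles one symbol per slot, every coding coefficient is drawn afresh in each slot and is known to the terminals in advance, and the field size grows in a fixed characteristic. The transfer operators of such a network need not commute. We show that all sessions can approach rate $1/2$ if and only if no direct operator can be formed from the interfering ones by sums, products and inverses with matching terminals. The converse covers nonlinear end-to-end codes. For three sessions, this condition does not depend on the delays. For every $K\ge4$ it does: we give a network in which two delayed links make rate $1/2$ possible, and a network with algebraically independent transfer functions in which one delayed link makes it impossible. When the condition holds, linear precoding over $n$ slots comes within $O(\log\log n/\log n)$ of rate $1/2$. For $K\ge4$ this order cannot be improved, even if every source has a private link to every destination and only one link has a delay.

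## I. INTRODUCTION

A linear network code turns an acyclic network into a matrix of transfer functions [1], and its coefficients can be chosen at random [2]. Das et al. [3] viewed this matrix as an interference channel and applied the alignment scheme of [4] to give each of three unicast sessions a rate close to $1/2$. Meng et al. [5] and Han et al. [6] determined the instantaneous three-session networks in which this succeeds.

Bavirisetti, Abhinav, Prasad and Rajan [7] carried network alignment over to networks with delay. When the local encoding kernels (LEKs) are constant, a discrete Fourier transform diagonalizes all the transfer matrices. They noted that this fails when the LEKs change in every slot, and for that case they gave a sufficient condition for three sessions and one block length. The sequels [8], [9] recover the conditions of [5] by holding the LEKs fixed over long blocks, and they ask how block-wise and slot-wise variation compare. An example in [9] separates the two at a fixed block length.

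Delays in an acyclic network are often ignored, because nodes with memory can wait until a whole generation has arrived. We ask what happens when memoryless nodes simply mix their inputs with fresh random coefficients. Can the delays then decide whether rate $1/2$ is achievable, however long the code is? The construction of [4] does not answer this, since it relies on commuting channel matrices.

All results below concern independent uniform LEKs known to the terminals, in the limit of large fields.

- For any number of sessions and any delays, we give a necessary and sufficient algebraic condition for rate $1/2$. Linear precoding suffices when it holds, and no end-to-end code succeeds when it fails (Theorem 1).
- For three sessions the condition is that of [5], whatever the delays (Theorem 2).
- For four or more sessions, delays can both create and destroy feasibility (Theorem 3).
- The gap of linear precoding to rate $1/2$ at block length $n$ is $O(\log\log n/\log n)$ in every feasible network. It is of exactly this order in two explicit networks for each $K\ge4$ (Theorem 4).

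The closest earlier conditions concern commuting gains. Besides [3], [5], [6], Gül et al. [10] require that no direct gain of a constant real channel be a rational function of the cross gains, and prove this sufficient for all channels and necessary for almost all. Sumset inequalities are used for converses in [10], [11], and we use them in the same spirit. Delays with constant gains are exploited in [12]. For fast fading without delay, the scheme of [4] has a gap that decays as a power of $n$, and Li and Özgür [13] proved a lower bound of order $n^{-1/2}$ for $K\ge4$. Our replacement for commutativity is the amenability of skew fields, studied by Elek [14].

Section II gives the model and Section III the feasibility condition. Section IV treats the effect of delays on feasibility, and Section V their effect on block length. Section VI lists what remains open. Proofs are in the appendices.

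*Notations:* The prime $p$ is fixed and $q$ is a power of $p$. Entropies are to the base $q$. Operators compose from right to left. For a subspace $V$ and a square matrix $A$, we write $b_V(A)=\dim(V+AV)-\dim V$.

## II. SYSTEM MODEL

We use the time-varying model of [7]. The network is a directed acyclic graph with sources $S_1,\dots,S_K$, which have no incoming links, and destinations $T_1,\dots,T_K$, which have no outgoing links. These $2K$ nodes are the *terminals*. Session $j$ goes from $S_j$ to $T_j$, and some path joins them. A link $e$ carries one $\mathbb F_q$ symbol per slot and has an integer delay $\delta(e)\ge0$. The largest path delay is $d_{max}$.

In each slot, each source injects one symbol, each link is fed a linear combination of the symbols reaching its tail, and each destination outputs one linear combination of the symbols reaching it. The coefficients in slot $t$ are the LEKs $\varepsilon_a^{(t)}$. They are independent, uniform on $\mathbb F_q$, and known to all terminals in advance.

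Let $\mathcal P$ be the ring of polynomials over $\mathbb F_p$ in the variables $\varepsilon_a^{(t)}$, $t\in\mathbb Z$, and let $\mathcal K$ be its fraction field. Let $\sigma$ be the automorphism $\varepsilon_a^{(t)}\mapsto\varepsilon_a^{(t-1)}$, and put $g[t]=\sigma^{-t}(g)$. The operator $\sum_d g_dD^d$ maps a signal $X$ to the signal $\sum_d g_d[t]X^{(t-d)}$. These operators form the ring
$$\mathcal R=\mathcal P[D;\sigma],\qquad Dg=\sigma(g)D .$$
This is a left and right Ore domain [15]. It therefore has a skew field of fractions $\mathcal Q$, in which every finite set has a common denominator on either side. We view $\mathcal Q$ inside the skew Laurent series $\mathcal K((D;\sigma))$.

The outputs are
$$Y_j=\sum_{i=1}^K M_{ij}X_i .$$
Here $M_{ij}\in\mathcal R$ is the sum, over the paths from $S_i$ to $T_j$, of the ordered product of the variables $\varepsilon_a^{(0)}$ and the factors $D^{\delta(e)}$ along the path. We call $M_{ij}$ a *cross operator* if $i\ne j$. The network is *instantaneous* if all delays are zero, in which case the $M_{ij}$ commute.

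Let $C(q)$ be the supremum of the rates that all sessions can attain simultaneously with vanishing average error probability. Messages are independent and uniform, and encoders and decoders are arbitrary functions that may depend on the LEKs. Put
$$C=\limsup_{q\to\infty}C(q).$$

An *$(n,k)$ linear scheme* for given LEK values consists of $k$-dimensional subspaces $V_i\subseteq\mathbb F_q^n$. Source $i$ sends a vector of $V_i$ in slots $1,\dots,n$ and is otherwise silent, and each $T_j$ must recover the vector of $S_j$ from its entire output. Let $k(n)$ be the largest $k$ for which the probability that such a scheme exists does not tend to $0$ as $q\to\infty$.

*Remark 1:* Let $\pi$ be an integer function on the nodes that vanishes at the sources. Adding $\pi(\mathrm{head}(e))-\pi(\mathrm{tail}(e))$ to every $\delta(e)$ only resets local clocks. Hence every example below can also be realized with strictly positive delays.

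## III. ALIGNMENT WITH NON-COMMUTING TRANSFER OPERATORS

Near rate $1/2$, each cross operator must carry the signal space of a source almost onto the interference space of a destination. The following sets collect the operators that inherit this property.

*Definition 1:* The sets $\mathcal L(u,v)\subseteq\mathcal Q$, indexed by ordered pairs of terminals, are the smallest sets such that:

1. $0\in\mathcal L(u,v)$, $1\in\mathcal L(u,u)$, and $M_{ij}\in\mathcal L(S_i,T_j)$ for $i\ne j$;
2. if $A,B\in\mathcal L(u,v)$, then $A-B\in\mathcal L(u,v)$;
3. if $A\in\mathcal L(u,v)$ and $B\in\mathcal L(v,w)$, then $BA\in\mathcal L(u,w)$;
4. if $0\ne A\in\mathcal L(u,v)$, then $A^{-1}\in\mathcal L(v,u)$.

Session $j$ is *coupled* if $M_{jj}\in\mathcal L(S_j,T_j)$.

The *interference graph* joins $S_i$ to $T_j$ when $i\ne j$ and $M_{ij}\neq0$. If $u$ and $v$ lie in different components, then $\mathcal L(u,v)=\{0\}$. Within a component, fix a root $o$ and nonzero elements $\gamma_v\in\mathcal L(o,v)$. Then
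$$\mathcal L(u,v)=\gamma_v\,\mathcal L\,\gamma_u^{-1},\tag{1}$$
where $\mathcal L=\mathcal L(o,o)$ is a skew field. If the $\gamma_v$ are the products along a spanning tree, then $\mathcal L$ is generated by the elements $\gamma_{T_j}^{-1}M_{ij}\gamma_{S_i}$ of the remaining edges.

In [4], a precoder is spanned by monomials of bounded degree in the cross gains. Without commutativity, the dimension of such a span can grow exponentially with the degree. The next lemma supplies a substitute. It is a quantitative case of Elek's theorem that skew subfields inherit amenability [14, Proposition 3.1].

*Lemma 1:* Let $\mathcal L$ be a skew subfield of $\mathcal Q$ and $\mathcal S\subset\mathcal L$ a finite set. For $0<\epsilon<1/2$ there is a nonzero $\mathbb F_p$-subspace $U\subseteq\mathcal L$ with
$$\dim\sum_{A\in\mathcal S}AU\le(1+\epsilon)\dim U,\qquad \dim U\le(1/\epsilon)^{c/\epsilon},$$
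where $c$ depends only on the network and $\mathcal S$.

*Proof:* See Appendix A. ∎

*Theorem 1:* The following hold for every network of Section II.

1. If no session is coupled, then $C\ge1/2$. Moreover, there is a constant $c$ such that, for each large $n$, an $(n,k)$ linear scheme with
$$\frac kn\ge\frac12-c\,\frac{\log\log n}{\log n}$$
exists with probability $1-O(1/q)$.
2. If some cross operator is nonzero, then $C\le1/2$. If some session is coupled, then $C<1/2$.

*Proof:* See Appendix B. ∎

## IV. EFFECT OF DELAYS ON FEASIBILITY

### A. Three Sessions

For $K=3$, let
$$A=M_{31}M_{32}^{-1}M_{12},\qquad B=M_{21}M_{23}^{-1}M_{13}.$$
Each is regarded as defined only when its three cross operators are nonzero.

*Theorem 2:* In a three-session network, whether a session is coupled does not depend on the delays. Session 1 is coupled if and only if $M_{11}$ equals one of those among $A$, $B$ and $A+B$ that are defined. The other sessions are symmetric.

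*Proof:* See Appendix C. ∎

*Remark 2:* Without delay, these three relations are due to [5], where $p=2$; see also [6]. They govern the block-wise scheme of [8], [9] as well. Theorems 1 and 2 show that slot-wise random variation has the same conditions for asymptotic rate $1/2$, even with nonlinear end-to-end codes.

### B. Four or More Sessions

A source *feeds* a link $e$ if an access link joins it to the tail of $e$. Likewise, $e$ feeds a destination through an access link from its head. A *private link* joins a source directly to a destination. The *gain* of an access or private link is the product of the LEKs at its two ends. These gains and their time shifts are algebraically independent. In the examples $K\ge4$, every source reaches every destination, and unmentioned delays are zero.

*Example 1:* Network $\mathcal A$ has two shared links. Sources $S_1,S_2,S_3$ feed $e_1$, which feeds $T_1,T_2,T_3$. Sources $S_2,S_3,S_4$ feed $e_2$, which feeds $T_2,T_3,T_4$. Every pair $(S_i,T_j)$ not yet connected has a private link. The access links $S_3\to e_2$ and $e_1\to T_2$ have delay one.

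*Example 2:* In network $\mathcal B$, sources $S_1,S_2$ feed one shared link, which feeds $T_1,T_3$. Every pair other than $(S_1,T_1)$, $(S_1,T_3)$ and $(S_2,T_1)$ has a private link. The private link $S_2\to T_3$ has delay one.

*Theorem 3:* Let $K\ge4$.

1. Network $\mathcal A$ has $C=1/2$. Its instantaneous version has $C<1/2$ and $k(n)\le5n/11$.
2. Network $\mathcal B$ has $C<1/2$. Its instantaneous version has $C=1/2$, and the $K^2$ transfer functions of that version are algebraically independent.

*Proof:* See Appendix D. ∎

*Remark 3:* The two mechanisms differ. In the instantaneous version of $\mathcal A$, a linear equation determines a direct gain from the cross gains. The delays turn this equation into a recursion in time, whose initial value is free. In $\mathcal B$, the private link hides the rank-one relation created by the shared link. Once the private link is late, a commutator separates the two paths and exposes that relation.

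*Remark 4:* Suppose the LEKs of $\mathcal B$ are instead held fixed for $L+d_{max}$ slots at a time, with $L\mid q-1$. The transform of [7] then yields $L$ instantaneous networks with uniform LEKs, as in [9], and rates near $1/2$ are achievable for large $L$ and $q$. In $\mathcal B$, slow variation of the LEKs is therefore strictly better than fast variation.

## V. EFFECT OF DELAYS ON BLOCK LENGTH

*Example 3:* In network $\mathcal C$, every pair $(S_i,T_j)$ has a private link and there are no other links. The link $S_3\to T_4$ has delay one.

Without its delay, $\mathcal C$ is the fast-fading interference channel over $\mathbb F_q$, where the gap of the scheme of [4] decays as a power of $n$. With the delay, a precoding space must be almost invariant under both a generic diagonal matrix and a shift. The next lemma limits how well this can be done. Let $\Sigma$ be the cyclic shift, $(\Sigma x)_t=x_{t-1}$ for $t\in\mathbb Z_n$.

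*Lemma 2:* There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $\mathbb K$ be an algebraically closed field of characteristic $p$ and $V\subseteq\mathbb K^n$ a subspace. Let $F$ be diagonal with entries algebraically independent over $\mathbb F_p$, let $G$ be an invertible diagonal matrix times $\Sigma$, and let $H$ be diagonal. If $b_V(H)\ge n/4$, then
$$\max\{b_V(F),b_V(G)\}\ge c\,n\,\frac{\log\log n}{\log n}.$$

*Proof:* See Appendix E. ∎

*Theorem 4:* For each fixed $K\ge4$, networks $\mathcal A$ and $\mathcal C$ satisfy
$$\frac12-\frac{k(n)}n=\Theta\!\left(\frac{\log\log n}{\log n}\right).$$

*Proof:* See Appendix F. ∎

*Remark 5:* A gap of $\epsilon$ thus needs block length $(1/\epsilon)^{\Theta(1/\epsilon)}$. This is the Følner function of the wreath product $\mathbb Z\wr\mathbb Z$ [16], the group generated by one LEK and $D$. The bound of [16] concerns finite subsets of the group, whereas Lemma 2 has to cover arbitrary precoding subspaces.

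## VI. DISCUSSION

Theorem 1 is an exact characterization, but we have no algorithm that decides it for $K\ge4$. One open case is a bundle of parallel shared links with distinct delays, fed by all sources and feeding all destinations. We have also not determined $C$ in the coupled examples. Theorem 4 concerns linear schemes, with the field size growing before the block length. Finally, the converses are for random LEKs and do not restrict codes whose LEKs are designed for the network.

## APPENDIX A
## PROOF OF LEMMA 1

We first find such a subspace in $\mathcal Q$. Multiplying $\mathcal S$ on the left by a common denominator does not change $\dim\sum AU$, so for this step we may assume $\mathcal S\subset\mathcal R$. Choose $\mu\ge1$ so that each $A\in\mathcal S$ is $\sum_{d\le\mu}D^dg_d$, where $g_d$ has degree at most $\mu$ and involves only times in $[-\mu,\mu]$.

Put $\ell=\lceil4\mu/\epsilon\rceil$. Let $r=O(1/\epsilon)$ be the number of variables with times in $[-\mu,\ell+\mu]$, and put $h=\lceil4\mu r/\epsilon\rceil$. Let $W$ be spanned by the elements $D^jx$, where $0\le j<\ell$ and $x$ is a monomial in these variables with all exponents below $h$. Then $\dim W=\ell h^r\le(1/\epsilon)^{c/\epsilon}$. Since
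$$AD^jx=\sum_dD^{d+j}\sigma^{-j}(g_d)\,x,$$
the space $W^+=\sum AW$ has dimension at most $(\ell+\mu)(h+\mu)^r\le e^{\epsilon/2}\dim W\le(1+\epsilon)\dim W$.

We now return to the original $\mathcal S\subset\mathcal L$ and argue as in [14]. Choose $z_1,\dots,z_N\in\mathcal Q$, left independent over $\mathcal L$, whose left span contains $W$ and hence $W^+$. Let $U_i\subseteq\mathcal L$ consist of the coefficients of $z_i$ in the elements of $W\cap(\mathcal Lz_1+\dots+\mathcal Lz_i)$. Define $U_i^+$ from $W^+$ in the same way. Then $\sum\dim U_i=\dim W$, $\sum\dim U_i^+=\dim W^+$, and $AU_i\subseteq U_i^+$ for $A\in\mathcal S$. Some nonzero $U_i$ therefore has $\dim U_i^+\le(1+\epsilon)\dim U_i$. ∎

## APPENDIX B
## PROOF OF THEOREM 1

*Part 1:* In each component of the interference graph, apply Lemma 1 to the set consisting of $1$ and the elements $\gamma_{T_j}^{-1}M_{ij}\gamma_{S_i}$ of its edges. This gives $U\subseteq U^+=\sum AU\subseteq\mathcal L$. Take $\epsilon$ to be a large constant times $\log\log n/\log n$, so that $\dim U\le\epsilon n$. Choose $0\ne\rho\in\mathcal R$ such that $\gamma_vU^+\rho\subset\mathcal R$ for every terminal $v$ of the component.

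Let $k=\lfloor(1/2-3\epsilon)n\rfloor$. Give each component its own $\lceil k/\dim U\rceil$ sequences of new variables $w_l^{(t)}$, on which $\sigma$ acts by the same shift. The ring $\mathcal R$ acts on the enlarged polynomial ring by $(\sum g_dD^d)\cdot f=\sum g_d\sigma^d(f)$. The elements $w_l^{(0)}$ form a basis of a free submodule. Using the data of the component of each terminal, define
$$\mathcal V_i=\bigoplus_l\gamma_{S_i}U\rho\cdot w_l^{(0)},\qquad \mathcal W_j=\bigoplus_l\gamma_{T_j}U^+\rho\cdot w_l^{(0)},$$
and shrink $\mathcal V_i$ to dimension $k$.

By construction, $M_{ij}\cdot\mathcal V_i\subseteq\mathcal W_j$ for $i\ne j$. Also $M_{jj}\cdot\mathcal V_j\cap\mathcal W_j=0$. Indeed, if $S_j$ and $T_j$ lie in different components, the two spaces involve different new variables. Otherwise a nonzero common element would give $M_{jj}\in\gamma_{T_j}\mathcal L\gamma_{S_j}^{-1}$, so session $j$ would be coupled by (1). For large $n$,
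$$N:=\dim(M_{jj}\cdot\mathcal V_j\oplus\mathcal W_j)\le k+(1+\epsilon)(k+\epsilon n)\le n-d_{max}.$$

We use Casorati's criterion: if $f_1,\dots,f_N$ are independent over $\mathbb F_p$, then the matrix $(f_l[t])$, taken over $N$ consecutive values of $t$, is nonsingular. Otherwise some row lies in the span of the preceding ones, so all rows with $t\in\mathbb Z$ span a proper $\sigma$-stable space. The reduced echelon basis of its annihilator is fixed by $\sigma$. A rational function fixed by $\sigma$ is constant, which gives a dependence over $\mathbb F_p$.

Draw the new variables uniformly from $\mathbb F_q$. Let $S_i$ precode with the vectors $(f[1],\dots,f[n])$, where $f$ runs over a basis of $\mathcal V_i$. In a slot $d_{max}<t\le n$, such a vector contributes $(M_{ij}\cdot f)[t]$ at $T_j$. By Casorati's criterion and the Schwartz–Zippel lemma, with probability $1-O(1/q)$ the $k$ desired vectors at every destination are independent modulo the interference. This is the required scheme.

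The decoders use no output affected by another block, so blocks can be sent back to back. The terminals skip the blocks in which a determinant vanishes. Sufficiently distant blocks are independent, so the law of large numbers gives $C(q)\ge(1-O(1/q))k/n$. The new variables can be fixed by averaging. Hence $C\ge1/2$.

*Part 2:* Suppose that $C\ge1/2$ and some cross operator is nonzero. Take a sequence of codes with $q,n\to\infty$, rate $C+o(1)$ and error probability $o(1)$.

For each nonzero $g\in\mathcal P$, the expected fraction of $t\in[1,n]$ with $g[t]=0$ tends to $0$. Enumerate these polynomials, weight the $l$-th fraction by $2^{-l}$, and add the conditional error probability. The sum has expectation $o(1)$. We can therefore fix LEK values along the sequence so that the error probability and each of the fractions tend to $0$.

Restriction to slots $1,\dots,n$ is a ring homomorphism from $\mathcal R$ to lower triangular matrices. A nonzero operator has rank $n-o(n)$, as its lowest nonzero coefficient shows. It thus becomes a unit in the ring of matrix sequences modulo those of rank $o(n)$, and the homomorphism extends to $\mathcal Q$. Represent each nonzero element of $\mathcal Q$ by invertible matrices. Changing representatives changes the entropies below by $o(n)$.

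Let $X_i$ be the codeword of $S_i$, and put $I_j=\sum_{i\ne j}M_{ij}X_i$. The outputs after slot $n$ carry $O(1)$ symbols, so Fano's inequality gives
$$H(X_j)=Cn+o(n),\qquad Cn-o(n)\le I(X_j;Y_j)\le n-H(I_j).\tag{2}$$
At a destination with an interferer, $H(I_j)\ge Cn-o(n)$. Hence $C=1/2$, which proves the first assertion.

Now suppose that session $j$ is coupled. The Ruzsa distance is
$$d(X,Y)=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),$$
where $X',Y'$ are independent copies. It satisfies the triangle inequality and $d(X,-Y)\le3d(X,Y)$ [17]. For independent variables we also have [18]
$$H(Y+X_1+X_2)+H(Y)\le H(Y+X_1)+H(Y+X_2).\tag{3}$$
Write $X\approx Y$ if $d(X,Y)=o(n)$. This relation is symmetric and transitive, ignores signs, and is preserved when one invertible matrix is applied to both sides.

Consider the component containing $S_j$ and $T_j$. It has at least two sources, so each of its sources shares a destination with another one. If $S_i$ and $S_l$ both interfere at $T_r$, then (2) gives $M_{ir}X_i\approx M_{lr}X_l$. In particular $X_i\approx X_i$. Put $Z_{S_i}=X_i$, and put $Z_{T_r}=M_{ir}X_i$ for one interferer $i$ of $T_r$. We claim that within this component
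$$AZ_u\approx Z_v\quad\text{for all nonzero }A\in\mathcal L(u,v).\tag{4}$$

This holds for the generators and is preserved by products, inverses and negation. It remains to treat $A-B$, where $A\neq B$ are nonzero and satisfy (4). Let $X,X'$ be copies of $Z_u$ and $Y$ a copy of $Z_v$, all independent. The variable $E=Y-AX+BX$ is a function of $(X,Y)$, and also of $(Y-AX+BX',\,X-X')$. These two pairs together determine $(X,X',Y)$. Submodularity of entropy gives
$$H(E)\le H(Y-AX+BX')+H(X-X')-H(X).$$
By (3), the right side is at most $n/2+o(n)$. Since $A-B$ is a unit, $H((A-B)X)=n/2+o(n)$. This proves (4).

Thus $M_{jj}X_j\approx M_{ij}X_i$ for an interferer $i$ of $T_j$. Revealing the other codewords to $T_j$ gives
$$I(X_j;Y_j)\le H(M_{jj}X_j+M_{ij}X_i)-H(M_{ij}X_i)=o(n),$$
which contradicts (2). ∎

## APPENDIX C
## PROOF OF THEOREM 2

Each of the three listed relations implies coupling. We show that coupling for one choice of delays implies instantaneous coupling, and that instantaneous coupling implies one of the relations for every choice of delays.

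We work in the acyclic graph whose vertices are the terminals and links and whose arcs are the LEKs. Let $m(u,v)$ be the instantaneous transfer polynomial from $u$ to $v$, and put $m_{ij}=m(S_i,T_j)$. Let $A_0,B_0$ be the instantaneous versions of $A,B$.

A vertex *dominates* $ij$ if it lies on every path from $S_i$ to $T_j$. A nonzero $m_{ij}$ is the product of the polynomials $m(u,v)$ over its consecutive dominators $u,v$, and these factors are irreducible [6, Proposition 3]. We call them the *segments* of $ij$. A segment determines its two endpoints.

*Step 1 (removing the delays):* If all cross operators are nonzero, the interference graph is a 6-cycle, and (1) gives $\mathcal L(S_1,T_1)=B\,\mathbb F_p(B^{-1}A)$. Coupling then means
$$M_{11}Q(B^{-1}A)=B\,P(B^{-1}A)$$
for coprime polynomials $P,Q$ over $\mathbb F_p$. Otherwise the graph is a forest, and coupling means $M_{11}=cA$ or $M_{11}=cB$ with $c\in\mathbb F_p$.

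Localize $\mathcal P$ at the $\sigma$-stable kernel of $\varepsilon_a^{(t)}\mapsto\varepsilon_a$. The lowest coefficient of each nonzero $M_{ij}$ becomes a unit, because distinct paths give distinct monomials. The coupling identity therefore holds in the skew Laurent series over this local ring, and it specializes to $\mathbb F_p(\underline\varepsilon)((D))$. There $M_{ij}$ becomes $m_{ij}$ with each variable multiplied by a power of $D$. These arguments are algebraically independent, so the identity holds for the $m_{ij}$. Coprimality ensures $Q(A_0/B_0)\ne0$. Hence the instantaneous session is coupled.

*Step 2 (cross-ratios):* Put
$$x=\frac{m_{11}}{A_0}=\frac{m_{11}m_{32}}{m_{12}m_{31}},\qquad y=\frac{m_{11}}{B_0}=\frac{m_{11}m_{23}}{m_{13}m_{21}}.$$
If one vertex dominates $11,12,31,32$, then factoring the four operators at that vertex gives $M_{11}=A$ for all delays. Otherwise Menger's theorem gives two disjoint paths from $\{S_1,S_3\}$ to $\{T_1,T_2\}$. We claim that some arcs can then be deleted, keeping the four polynomials nonzero, so that $x$ has degree exactly one in some variable. This is a version of the linearization property of [5].

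Take a minimal subgraph that contains the two paths and keeps the four polynomials nonzero. Let $u$ be its first vertex, in topological order, with two or more outgoing arcs. Then $u$ lies on one of the two paths and cannot be reached from the other source. Say it lies on the path from $S_1$. In the variables leaving $u$, the polynomials $m_{31},m_{32}$ are constant and $m_{11},m_{12}$ are linear forms. If these forms were proportional, the arc of the chosen path would occur in both, and the other arcs leaving $u$ could be deleted. This contradicts minimality and proves the claim.

The same applies to $y$. We are therefore done if $x$ or $y$ is constant, which covers the forest case.

*Step 3 (two possible forms):* Suppose $x$ and $y$ are nonconstant. Write $A_0/B_0=N/N'$ in lowest terms, and $x=\varphi(N/N')$ with $\varphi\in\mathbb F_p(z)$. Express $\varphi$ as a ratio of coprime binary forms. Their values at $(N,N')$ are coprime, so they divide $m_{11}m_{32}$ and $m_{12}m_{31}$ respectively. Thus $N$ and $N'$ do not both vanish after the deletions of Step 2, and the identity $x=\varphi(N/N')$ survives. Degrees multiply under composition, so $\deg\varphi=1$.

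The same argument for $y$ gives $\deg(z\varphi(z))=1$. Hence $\varphi$ is $\alpha+\beta/z$ or $1/(\alpha+\beta z)$, with $\alpha\beta\ne0$. That is,
$$m_{11}=\alpha A_0+\beta B_0\qquad\text{or}\qquad\alpha x+\beta y=1.$$

*Step 4 (the first form):* Here
$$m_{11}m_{23}m_{32}=\alpha\,m_{12}m_{31}m_{23}+\beta\,m_{13}m_{21}m_{32}.$$
So each segment of $32$ is a segment of $31$, $12$ or $23$, and each segment of $23$ is a segment of $21$, $13$ or $32$. We claim that some vertex $u$ dominates $32,31,12$, and some vertex $u'$ dominates $23,21,13$.

Suppose neither exists. The first segment of $32$ belongs to $31$ and the last does not. The maximal initial run of segments shared with $31$ must be followed by a segment of $23$, so the run ends at a dominator of $32,31,23$. Similarly, the initial run of $23$ shared with $21$ ends at a dominator of $23,21,32$. The earlier of these two vertices, say $v$, lies in both runs and so dominates $21,31,23,32$. Arguing from the destinations gives a vertex $v'$ that dominates $12,13,23,32$. If $v'$ precedes $v$, it also dominates $31$ and can serve as $u$. Otherwise, factoring at $v$ and $v'$ gives $A_0=B_0$, so $x$ is constant. Both cases are contradictions.

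So one of the two vertices exists, say $u$. Then $A_0=m(S_1,u)m(u,T_1)$ is a polynomial, and hence so is $B_0$. Every segment of $23$ therefore belongs to $21$ or $13$, and $u'$ is the end of the initial run shared with $21$.

For any delays, $A$ is now the sum over the $S_1$–$T_1$ paths through $u$, and $B$ is the sum over those through $u'$. Since $A_0\ne B_0$, some path meets exactly one of the two vertices. Comparing coefficients in $m_{11}=\alpha A_0+\beta B_0$ shows that one of $\alpha,\beta$ is $1$, and then that every path meets exactly one of $u,u'$. Hence $M_{11}=A+B$ for all delays.

*Step 5 (the second form is impossible):* Clearing denominators shows that $m_{11}$ divides $m_{12}m_{13}m_{21}m_{31}$. Let $w$ be the end of the maximal initial run of segments of $11$ that belong to $12$ or $13$. Then $w$ dominates $11$, one of $12,13$, and one of $21,31$. By symmetry, assume that it dominates $12$. Multiply the variables leaving $w$ by $\lambda$. We show that all three sources reach $w$ and that $w$ reaches all three destinations.

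If $w$ dominates $31$, then $x$, being nonconstant, has a pole at $\lambda=0$. So does $y$. This forces $w$ to dominate $13$ and $21$, as required.

Suppose instead that $w$ dominates $21$. Then
$$x=\frac{m(w,T_1)\,m_{32}}{m(w,T_2)\,m_{31}},\qquad y=\frac{m(S_1,w)\,m_{23}}{m(S_2,w)\,m_{13}}.$$
If $S_3$ reaches $w$, then $x\to1$ as $\lambda\to\infty$, so $x$ depends on $\lambda$. Otherwise it does not. Likewise, $y$ depends on $\lambda$ exactly when $w$ reaches $T_3$. Since $\alpha x+\beta y=1$, either both connections exist or neither does.

Assume neither exists, and let $E$ be the set of arcs that end at proper descendants of $w$. Then $y$, and hence $x$, does not depend on the variables in $E$. Every path from $S_3$ to $T_1$ or $T_2$ enters the set of these descendants exactly once. For each entering arc $(v,v')$ with $m(S_3,v)\neq0$, divide its variable by $m(S_3,v)$. This substitution leaves $x$ unchanged, yet turns it into a function of the variables in $E$ alone. So $x$ is constant, a contradiction.

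Thus $w$ is connected to all six terminals, and letting $\lambda\to\infty$ gives $\alpha+\beta=1$. Now give the variables rationally independent weights, near $0$ on the two disjoint paths of Step 2 and near $1$ elsewhere. The lowest-weight terms of $x$ and $y$ have coefficient $1$, and that of $x$ has nonzero weight. If this weight is positive, then $\alpha x+\beta y=1$ gives $\beta=1$. If it is negative, it gives $\alpha+\beta=0$. Both contradict $\alpha+\beta=1$ with $\alpha\ne0$. ∎

## APPENDIX D
## PROOF OF THEOREM 3

By Theorem 1, the statements about $C$ follow once we decide whether a coupled session exists. If $M_{jj}$ is the gain of a private link, then session $j$ is not coupled, since no cross operator involves the variables of that link.

*Network $\mathcal A$ with its delays:* Let $a_i,b_j$ be the gains into and out of $e_1$, and $c_i,d_j$ those of $e_2$. The cross operators through the shared links are
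$$\begin{aligned}
&M_{12}=b_2\sigma(a_1)D,\quad M_{13}=b_3a_1,\quad M_{21}=b_1a_2,\quad M_{31}=b_1a_3,\\
&M_{42}=d_2c_4,\quad M_{43}=d_3c_4,\quad M_{24}=d_4c_2,\quad M_{34}=d_4c_3D,\\
&M_{23}=b_3a_2+d_3c_2,\qquad M_{32}=\big(b_2\sigma(a_3)+d_2c_3\big)D.
\end{aligned}$$
The coefficients of $D^0$ in $M_{11},\dots,M_{44}$ are $b_1a_1$, $d_2c_2$, $b_3a_3$ and $d_4c_4$.

Let $\mathcal K_0$ be the field generated by all the gains and their shifts. Adjoin a transcendental $x$, and set
$$\sigma(x)=\frac{d_2c_3b_3a_2}{d_3c_2b_2\sigma(a_3)}\,x,\qquad y=-\frac{b_3a_2}{d_3c_2}\,x.$$
There is a unique derivation $\partial:\mathcal K_0\to\mathcal K_0(x)$ that commutes with $\sigma$, satisfies
$$\partial a_i=xa_i,\quad\partial c_i=yc_i\quad(i=2,3),\qquad\partial b_1=-xb_1,\quad\partial d_4=-yd_4,$$
and kills the other gains. Applied to coefficients, it is a derivation of $\mathcal K_0((D;\sigma))$, so its kernel is a skew field. Substitution shows that the kernel contains every cross operator, and hence every $\mathcal L(u,v)$. It contains none of $M_{11},\dots,M_{44}$, as their coefficients of $D^0$ show. So no session is coupled.

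*Network $\mathcal A$ without delay:* Rescale the terminals, which does not affect coupling. Apart from the private links, the outputs become
$$Y_1=X_1+X_2+X_3,\quad Y_4=X_2+cX_3+X_4,\quad Y_2=Y_1+dY_4,\quad Y_3=Y_1+hdY_4,$$
where $c=\frac{c_3a_2}{a_3c_2}$, $d=\frac{d_2c_2}{b_2a_2}$ and $h=\frac{d_3b_2}{b_3d_2}$. By (1) and commutativity, all $\mathcal L(v,v)$ are the same field. It contains $c=M_{24}^{-1}M_{34}M_{31}^{-1}M_{21}$ and $h=M_{43}M_{42}^{-1}M_{12}M_{13}^{-1}$. Since $M_{21}=M_{31}=M_{12}=M_{13}=1$, we have
$$M_{23}\,c-h\,M_{32}=(1+hd)c-h(1+dc)=c-h\in\mathcal L(S_3,T_3).\tag{5}$$
Hence $1\in\mathcal L(S_3,T_3)$, and so $M_{11}=1\in\mathcal L(S_1,T_1)$. Session 1 is coupled.

For the bound on $k(n)$, regard $c,d,h$ as diagonal matrices. With probability tending to $1$, the gains and $1+dc$, $1+hd$, $c-h$ are all invertible. In an $(n,k)$ scheme, each of the spaces
$$\begin{aligned}
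W_1&=V_2+V_3,& W_2&=V_1+dV_4+(1+dc)V_3,\\
W_4&=V_2+cV_3,& W_3&=V_1+hdV_4+(1+hd)V_2
\end{aligned}$$
has dimension at most $n-k$. Each displayed summand thus has codimension at most $n-2k$ in its sum. Impose the following linear conditions on $v\in V_3$ in turn. Each costs at most $n-2k$ dimensions.

1. The vector $cv\in W_4$ lies in $V_2$.
2. The vector $(1+dc)v\in W_2$ lies in $dV_4$. Then $h(1+dc)v\in W_3$.
3. The vector $h(1+dc)v$ lies in $V_1$, and hence in $W_2$.
4. The same vector lies in $(1+dc)V_3$. Then $hv\in V_3$.
5. The vector $(c-h)v$, which is in $W_3$ by (5) and conditions 1 and 2, lies in $V_1$.

Then $(c-h)v\in V_1\cap W_1=0$, so $v=0$. Hence $k\le5(n-2k)$, that is, $k\le5n/11$.

*Network $\mathcal B$:* Let $a_1,a_2$ and $b_1,b_3$ be the access gains. Then $M_{11}=b_1a_1$, $M_{13}=b_3a_1$ and $M_{21}=b_1a_2$. Every other transfer function has its own private gain as a summand. Without delay, all $K^2$ functions are therefore algebraically independent, and no session is coupled.

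With the delay, $M_{23}=b_3a_2+zD$, where $z$ is a private gain, and all other operators lie in $\mathcal K$. Put $\mathcal L=\mathcal L(S_2,S_2)$ and
$$g=M_{13}M_{14}^{-1}M_{24}\in\mathcal L(S_2,T_3),\qquad f=M_{21}^{-1}M_{31}M_{34}^{-1}M_{24}\in\mathcal L.$$
The element $f$ is nonconstant, so $\sigma(f)\ne f$. With $N=g^{-1}M_{23}\in\mathcal L$,
$$E=fN-Nf=(f-\sigma(f))\,g^{-1}zD$$
is a nonzero element of $\mathcal L$. Hence $\sigma(f)=EfE^{-1}\in\mathcal L$, and so $g^{-1}zD\in\mathcal L$. Subtracting this from $N$ gives $b_3a_2\in\mathcal L(S_2,T_3)$. Finally,
$$M_{11}=M_{21}(b_3a_2)^{-1}M_{13}\in\mathcal L(S_1,T_1).$$
Session 1 is coupled. ∎

## APPENDIX E
## PROOF OF LEMMA 2

We degenerate $F$ to a matrix with few distinct entries. We then track the expected rank of a random set of coordinates while the coordinates are gradually made less correlated. Let $k=\dim V$, and put
$$m=\lceil17\log n/\log\log n\rceil,\qquad s=\lfloor m^{1/4}\rfloor,\qquad\beta=2/m.$$
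We may assume $b_V(F)\le n/m$, and must show $b_V(G)=\Omega(n/m)$.

*Step 1 (degeneration):* There is a cyclic sequence $(a_t)_{t\in\mathbb Z_n}$, over $s$ distinct elements of $\overline{\mathbb F}_p$, whose $n$ windows of length $m$ pairwise differ in at least $m/2$ places. To see this, choose the $a_t$ independently and uniformly. For $u\neq v$, the pairs $\{u-i,v-i\}$ with $0\le i<m$ form a forest, because $m\le n/2$. The corresponding agreements are thus independent, and the failure probability is at most $n^22^ms^{-m/2}<1$.

The elements $F_{tt}-a_t$ are algebraically independent. Hence there is a valuation $\nu$ of $\mathbb K$, with value group $\mathbb Q$, that is positive on all of them. For a subspace $W\subseteq\mathbb K^n$, let $\overline W$ be the image of its integral vectors over the residue field. This reduction preserves dimensions and inclusions. Let $\Omega$ be the set of spaces $\overline{\tau V}$, where $\tau$ is an invertible diagonal matrix. The reduction of $F$ is $\bar F=\mathrm{diag}(a_t)$. Since $F$ commutes with $\tau$,
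$$b_U(\bar F)\le b_V(F)\le n/m\qquad(U\in\Omega).\tag{6}$$

*Step 2 (a nondegenerate reduction):* An *information set* of a subspace is a set of coordinates onto which it projects bijectively. Form a basis of $V+HV$ from a basis of $V$ and $b_V(H)$ vectors of $HV$. Laplace expansion of a nonzero maximal minor gives an information set $J_1$ of $V$ and a disjoint set of $b_V(H)$ coordinates onto which $V$ projects surjectively. Extend the latter to an information set $J_2$. Then $|J_1\setminus J_2|\ge n/4$.

We use the standard subdivision of the matroid polytope by valuations [19]. Let $P_J$ be the nonzero maximal minors of a basis matrix of $V$, and put $\zeta=(\mathbf 1_{J_1}+\mathbf 1_{J_2})/2$. Minimize $\sum\lambda_J\nu(P_J)$ subject to $\lambda\ge0$ and $\sum\lambda_J\mathbf 1_J=\zeta$. Linear programming duality gives $w\in\mathbb Q^n$ with $\sum_{t\in J}w_t\le\nu(P_J)$ for all $J$, and equality on the support of an optimal $\lambda$.

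Choose $\tau$ with $\nu(\tau_{tt})=-w_t$. Every set in that support is then an information set of $U^*=\overline{\tau V}$. The weights $\lambda_J$ sum to $1$, and two independent samples $J,J'$ satisfy $\mathbb E|J\setminus J'|=\sum_t\zeta_t(1-\zeta_t)\ge n/8$. So $U^*$ has information sets with
$$|J\setminus J'|\ge n/8.\tag{7}$$

*Step 3 (a potential):* Let $r_U(I)$ be the dimension of the projection of $U$ onto the coordinates in $I$. Let $\Phi$ be the standard normal distribution function. For $y\in\mathbb R^n$, define
$$\phi_U(y)=\int_0^1r_U(\{t:\Phi(y(t))>\theta\})\,d\theta.$$
This function is bounded and continuous, and it is submodular because $r_U$ is. It equals the sum of $\Phi(y(t))$ over the pivot positions of $U$ when the coordinates are sorted by decreasing $y$.

Suppose $U\subseteq\hat U$ has codimension $e$. The pivots of $U$ are among those of $\hat U$. So for each ordering, $\psi=\phi_{\hat U}-\phi_U$ is a sum of $e$ terms $\Phi(y(t))$. Integrating along a segment and using Hölder's inequality gives
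$$0\le\psi\le e,\qquad|\psi(y)-\psi(y')|\le e^{3/4}\|y-y'\|_4.\tag{8}$$

We define centered Gaussian vectors $y_0,\dots,y_m$. All entries of $y_0$ equal one standard normal variable. Given $y_r$, put $z=\Sigma y_r$, take an independent copy $z^{a}$ of $z$ for each of the $s$ symbols $a$, and set
$$y_{r+1}(t)=\sqrt{1-\beta}\,z(t)+\sqrt\beta\,z^{a_t}(t).$$
By induction,
$$\mathbb E\,y_r(u)y_r(v)=(1-\beta)^{\#\{0\le i<r\,:\ a_{u-i}\ne a_{v-i}\}}.$$
Put $\Psi_r=\sup_{U\in\Omega}\mathbb E\,\phi_U(y_r)$. Then $\Psi_0=k/2$.

*Step 4 (the potential grows slowly):* Let $U=\overline{\tau V}$ and $z=\Sigma y_r$. The space $U'=\overline{\tau GV}$ lies in $\Sigma\Omega$, so $\mathbb E\,\phi_{U'}(z)\le\Psi_r$. Both $U$ and $U'$ have codimension $b_V(G)$ in $\overline{\tau(V+GV)}$. By (8),
$$\mathbb E\,\phi_U(z)\le\Psi_r+b_V(G).$$

Next let $\hat U=U+\bar FU+\dots+\bar F^{s-1}U$. By (6), $U$ has codimension at most $sn/m$ in $\hat U$. The space $\hat U$ is $\bar F$-invariant, so it is a direct sum of spaces supported on the classes $\{t:a_t=a\}$. On each class, $y_{r+1}$ and $z$ have the same law. Hence $\mathbb E\,\phi_{\hat U}(y_{r+1})=\mathbb E\,\phi_{\hat U}(z)$. Each entry of $y_{r+1}-z$ is Gaussian with variance at most $2\beta$, so (8) gives
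$$\mathbb E\,\phi_U(y_{r+1})-\mathbb E\,\phi_U(z)\le(sn/m)^{3/4}(12\beta^2n)^{1/4}=O(nm^{-17/16}).$$
Summing over $r<m$,
$$\Psi_m\le k/2+m\,b_V(G)+O(nm^{-1/16}).\tag{9}$$

*Step 5 (the final potential is large):* By Step 1, distinct entries of $y_m$ have covariance at most $(1-2/m)^{m/2}<1/2$. We use Slepian's inequality in its supermodular form [20]: among centered Gaussian vectors with fixed variances, the expectation of a bounded continuous submodular function does not increase when covariances increase. Thus
$$\Psi_m\ge\mathbb E\,\phi_{U^*}(y),\qquad y(t)=(g+g_t)/\sqrt2,$$
where $g$ and the $g_t$ are independent standard normal variables.

Take $\theta$ uniform on $(0,1)$. Given $g$ and $\theta$, the set $I=\{t:\Phi(y(t))>\theta\}$ contains each coordinate independently with some probability $\xi\in(0,1)$. We have $\mathbb E\,\xi=1/2$, and $c_0=\mathbb E\,\xi(1-\xi)$ is a positive absolute constant.

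Let $J,J'$ be as in (7), and reveal $I\cap J$. The set $(I\cap J)\cup(J\cap J')$ extends to an information set by adding $|(J\setminus J')\setminus I|$ elements of $J'\setminus J$. Each added element lies in $I$ with probability $\xi$. The conditional expectation of $r_{U^*}(I)$ is therefore at least $\xi k+\xi(1-\xi)|J\setminus J'|$. It follows that
$$\Psi_m\ge k/2+c_0n/8.$$
Together with (9), this gives $b_V(G)\ge(c_0/8-o(1))\,n/m$. ∎

## APPENDIX F
## PROOF OF THEOREM 4

No session of $\mathcal A$ or $\mathcal C$ is coupled, by Appendix D. Theorem 1 therefore gives the upper bound on the gap.

For the lower bound, let $k=k(n)$. The LEK values over $\overline{\mathbb F}_p$ that admit an $(n,k)$ scheme form a constructible set, by Chevalley's theorem. If this set were not dense, it would lie in a hypersurface and have probability $O(1/q)$. So it is dense, and a scheme $V_1,\dots,V_K$ exists over the algebraic closure $\mathbb K$ of $\mathcal K$, with the variables themselves as LEKs. Decodability gives $2k\le n+d_{max}$. Put $\Delta=n-2k+d_{max}+1\ge1$.

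As in [13], we compose cross operators along closed walks. Define
$$\begin{aligned}
F&=(M_{21}^{-1}M_{31})(M_{32}^{-1}M_{12})(M_{13}^{-1}M_{23}),\\
G&=(M_{24}^{-1}M_{34})(M_{31}^{-1}M_{21}),\\
H&=(M_{21}^{-1}M_{11})(M_{13}^{-1}M_{23}).
\end{aligned}$$
In both networks, every $M_{ij}$ appearing here has the form $g$ or $gD$ with $0\neq g\in\mathcal K$. Moreover $F,H\in\mathcal K$ and $G\in\mathcal KD$. The element $F$ is nonconstant, so each $F[t]$ depends on a variable absent from its predecessors. Hence $F[1],\dots,F[n]$ are algebraically independent.

Discard the outputs after slot $n$ and replace $D$ by $\Sigma$. Up to changes of rank $O(1)$, the factors become invertible $n\times n$ matrices, and $F,G,H$ become matrices as in Lemma 2.

For subspaces of dimension $k$, use the metric $\dim(V+V')-k$. If $S_i$ and $S_l$ both interfere at $T_j$, their images span at most $n-k+O(1)$ dimensions. So $M_{lj}^{-1}M_{ij}V_i$ is within $O(\Delta)$ of $V_l$. Also, $M_{21}^{-1}M_{11}V_1$ meets $V_2$ in dimension $O(1)$. For $V=V_2$, the triangle inequality gives
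$$b_V(F)=O(\Delta),\qquad b_V(G)=O(\Delta),\qquad b_V(H)\ge n/2-O(\Delta).$$
Either $\Delta=\Omega(n)$, or $b_V(H)\ge n/4$ and Lemma 2 applies. In both cases $n-2k=\Omega(n\log\log n/\log n)$. ∎
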